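# Implicit Ridge Regularization in Asynchronous Primal-dual Optimization for Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to run a distributed primal-dual method without a common clock is to let each active agent use the values that its neighbors last broadcast. We ask which point such a method computes, and answer for HIPPO, the hybrid gradient/Newton protocol of Li, Voulgaris, and Freris. The agents reach consensus at a linear rate, but in general not at a solution of the given problem. Their target is the minimizer of a reweighted objective plus an explicit ridge penalty, which depends neither on the primal step sizes nor on who takes Newton steps. The optimality condition of this problem holds exactly under round-robin activation and in expectation under i.i.d. activation. Under any finite Markov schedule, it holds in expectation in the limit of small steps. For the standard random schemes on $m$ agents, the mean square distance to the target is $O(1/m)$, regardless of the spectral gap, and this order is sharp. In particular, asynchrony turns the LASSO into an elastic net.

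## I. INTRODUCTION

Agents in a large network rarely finish their computations together, so methods derived for synchronous rounds are often deployed with buffers. An agent wakes up, reads what its neighbors last sent, and applies the synchronous formulas to its own variables. We study the effect of this practice on the problem

$$\underset{\tilde x\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f_i(\tilde x)+g(\tilde x)\Big\},\tag{1}$$

where $f_i$ is smooth, convex, and private to agent $i$, and $g$ is a convex regularizer.

Decentralized ADMM [3] and its linearized and second order versions [4], [5] store one dual vector $\phi_i$ per agent. They are exact because synchronous rounds preserve $\sum_i\phi_i=0$. HIPPO [1] and the related DRUID [2] run such updates with buffers, and are stated to converge linearly to the solution under general random activation. However, an agent that updates alone changes $\sum_i\phi_i$.

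The danger of losing this invariant is known. Wu et al. [6] observe that asynchronous EXTRA can diverge or reach wrong points, and Ridgley, Freeman, and Lynch [7] discuss the same weakness under faults and packet loss. The usual response is to design a different method. Existing designs use edge variables [6], [8], joint updates of the two endpoints of an edge [9], self-healing dynamics [7], or a penalized primal formulation [10]. These works do not identify the limit of the buffered primal-dual method.

Limits have been identified for simpler dynamics. In primal methods, unequal update rates reweight the objective [11], an effect that disappears for equal rates or identical data. In linear averaging, delays shift the consensus value [12], and broadcast gossip reaches a random consensus with the correct mean [13]. The closest result to ours is that of Frasca and Hendrickx [14]. They bound the variance of randomized linear averaging by $O(1/m)$, without spectral information, by charging it to the decrease of disagreement. We borrow this principle. In our setting the dynamics are nonlinear and include a nonsmooth term, and both the center of the limit and the decreasing quantity must first be found.

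**Contributions:**

- We find an energy that involves no solution of (1), and use it to show that HIPPO converges linearly to consensus. Under the usual asynchronous schemes, this needs neither strong convexity nor solvability of (1).
- We identify the problem that HIPPO solves. It contains a ridge term that vanishes only for synchronous schedules, and that remains for identical agents with equal rates. Hence Corollary 1 of [1] does not hold for Algorithm 1 of that paper.
- We bound the mean square fluctuation of the limit from above and below at order $1/m$. We also give a change of the local objectives that cancels the ridge term and the reweighting.

**Notation:** Superscripts index time, subscripts index agents, and $\Delta a^t=a^{t+1}-a^t$. We write $[m]=\{1,\dots,m\}$ and $\|a\|_M^2=a^\top Ma$, and $\delta_{il}$ is the Kronecker symbol. An $m\times m$ matrix acts blockwise on $\mathbb R^{md}$. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

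## II. PRELIMINARIES

### A. Problem formulation

The network is a connected undirected graph with $m\ge2$ agents, $n$ edges, and Laplacian $L$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and holds $x_i,\phi_i\in\mathbb R^d$. One agent $l$ also holds $\theta,\lambda\in\mathbb R^d$ and evaluates

$$\mathbf{prox}_{g/\sigma}(a)=\arg\min_b\big\{g(b)+\tfrac\sigma2\|b-a\|^2\big\}.$$

We put $F(x)=\sum_if_i(x_i)$ and $v=[x;\phi;\theta;\lambda]$, and define $S$ by $S^\top x=x_l$.

### B. The HIPPO protocol

Fix $\rho,\sigma,\epsilon>0$. In the notation of [1], these are $\mu_z/2$, $\mu_\theta$, and $\Delta_{ii}$. Let $h_i=2\rho d_i+\delta_{il}\sigma+\epsilon$, and define

$$w=x_l-\theta,\qquad q=\rho Lx+\sigma Sw,\qquad r=\nabla F(x)+\phi+S\lambda .$$

The step available to agent $i$ at time $t$ is

$$s_i^t=-(J_i^t+h_iI)^{-1}(r_i^t+q_i^t),\tag{2}$$

where $J_i^t=0$ for a gradient step and $J_i^t=\nabla^2f_i(x_i^t)$ for a Newton step.

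> **Algorithm 1 (HIPPO [1]).** All variables start at zero. At time $t$, every agent $i$ in the active set $\mathcal A^t$ does the following.
> 1. Set $x_i^{t+1}=x_i^t+s_i^t$ and broadcast it.
> 2. Set $\phi_i^{t+1}=\phi_i^t+\rho(Lx^{t+1})_i$.
> 3. If $i=l$, set $\theta^{t+1}=\mathbf{prox}_{g/\sigma}(x_l^{t+1}+\lambda^t/\sigma)$ and $\lambda^{t+1}=\lambda^t+\sigma w^{t+1}$.
>
> The variables of idle agents do not change.

The gradient and Newton versions of DRUID [2] are special cases. In step 2, an idle neighbor contributes its buffered value $x_j^{t+1}=x_j^t$, as [1] prescribes. The operator notation of [1] would instead insert a step that the idle neighbor never takes. We analyze the protocol that the agents execute.

### C. Activation schedules

Let $\mathcal A^t=\mathcal A(Y^t)$, where $Y^t$ is a finite irreducible Markov chain with transition operator $P$ and stationary law $\pi$. Define

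$$\xi_i(y)=\mathbb 1\{i\in\mathcal A(y)\},\qquad p_i=\mathbb E_\pi\xi_i,\qquad \zeta_i=\xi_i/p_i,$$

where we assume $p_i>0$ for all $i$. The choice between gradient and Newton steps at time $t$ may depend arbitrarily on $Y^0,\dots,Y^{t-1}$, and $\mathbb E^t$ denotes expectation given these variables. We single out the following cases.

- *I.i.d. schedules:* the $Y^t$ are independent with law $\pi$. The three *standard schemes* activate a single agent $i$ with probability $p_i$, each agent $i$ independently with probability $p_i$, or a uniformly random set of $k$ agents.
- *Periodic schedules:* $Y^t$ is $t$ modulo a period, so that all iterates are deterministic.
- *Round-robin schedules:* periodic schedules in which each agent is active exactly once per period.

A schedule is *synchronous* if every $\mathcal A(y)$ is $\emptyset$ or $[m]$.

## III. ALGORITHMIC DEVELOPMENT

### A. The effective objective

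For any $c$ and any $\lambda\in\partial g(c)$, the state with $x_i=\theta=c$ and $\phi_i=-\nabla f_i(c)-\delta_{il}\lambda$ is fixed under every activation. The fixed point equations therefore do not determine the limit, and we must follow the drift of the dual variables.

Since $\mathbb E_\pi\zeta=\mathbf 1$, the Poisson equation $R-PR=\zeta-\mathbf 1$ has an $\mathbb R^m$-valued solution $R$, unique up to an additive constant. For i.i.d. schedules we take $R=\zeta$. Define the *ridge coefficient* and the *effective objective* by

$$\tau=\frac\rho2\,\mathbb E_\pi\|R(Y^1)-R(Y^0)\|_L^2,\qquad
\Psi(\tilde x)=\sum_{i=1}^m\frac{f_i(\tilde x)}{p_i}+\frac{g(\tilde x)}{p_l}+\frac\tau2\|\tilde x\|^2.\tag{3}$$

**Lemma 1.** *Let $\omega_j=\rho\,\mathbb E_\pi[\xi_j(LR)_j]$. Then*

$$\tau=\sum_j\frac{\omega_j}{p_j}\ \ge\ \frac\rho2\,\mathbb E_\pi\|\zeta\|_L^2,$$

*with equality for periodic schedules. For i.i.d. schedules,*

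$$\tau=\rho\,\mathbb E\|\zeta\|_L^2,\qquad \omega_j=\rho\sum_{i\in\mathcal N_j}\mathbb P(j\notin\mathcal A\mid i\in\mathcal A).\tag{4}$$

*Moreover, $\tau=0$ if and only if the schedule is synchronous.*

*Proof:* See Appendix.

**Remark 1.** For i.i.d. schedules, $\mathbb P(j\notin\mathcal A\mid i\in\mathcal A)/p_j$ is the stationary mean age of $x_j$ when agent $i$ reads it in step 2. Thus $\tau$ is $\rho$ times the mean age summed over all directed links. For an aperiodic chain one may take $R=\sum_{k\ge0}P^k(\zeta-\mathbf 1)$, which gives the Green–Kubo form

$$\tau=\rho\sum_{k\ge0}\mathbb E_\pi\big[\zeta(Y^0)^\top L\,\zeta(Y^k)\big].\tag{5}$$

### B. Compensated updating

Formula (3) suggests a correction that needs no extra storage or messages. Split $\tau=\sum_i\tau_i$ with $\tau_i\ge0$, and run Algorithm 1 on

$$\tilde f_i=p_i\big(f_i-\tfrac{\tau_i}2\|\cdot\|^2\big),\qquad \tilde g=p_lg.\tag{6}$$

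For the single-agent scheme, the choice $\tau_i=\omega_i/p_i$ gives $\tilde f_i=p_if_i-\frac{\rho d_i}2\|\cdot\|^2$. Each agent then needs only its own rate and degree.

## IV. ANALYSIS

The following assumptions are in force for the rest of the paper.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, with $m_fI\preceq\nabla^2f_i\preceq M_fI$, where $m_f\ge0$ and $M_f>0$.*

Let $\Gamma$ bound $\|\nabla^2f_i(a)-\nabla^2f_i(b)\|$ for all $i,a,b$. One can always take $\Gamma=M_f-m_f$, and $\Gamma=0$ for quadratics.

**Assumption 2.** *The function $g$ is proper, closed, and convex, and $0\in\partial g(0)$.*

This covers norms and indicators of closed convex sets containing the origin. Together with step 3, it gives $\lambda^t\in\partial g(\theta^t)$ for all $t$.

The last assumption involves the number of idle neighbors of an active agent. For i.i.d. schedules, let $\iota=\min_i\mathbb E[\,|\mathcal N_i\setminus\mathcal A|\mid i\in\mathcal A]$. Otherwise, let $\iota$ be the minimum of $|\mathcal N_i\setminus\mathcal A(y)|$ over all $y$ and $i\in\mathcal A(y)$.

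**Assumption 3.** *We have $\epsilon\ge M_f/2$ and*

$$\nu:=\nu_0+\frac{\rho\iota}4>0,\qquad\text{where}\quad\nu_0:=m_f-\frac{\max\{m_fM_f,\Gamma^2\}}{2\epsilon}.$$

This holds for all large $\epsilon$ as soon as $m_f>0$ or $\iota>0$. Conversely, it forces $m_f>0$ or $\iota>0$. By Lemma 1, $\Psi$ is then strongly convex, and we denote its minimizer by $\hat x$. We also put $\bar h=M_f+\max_ih_i$, and let $\kappa>0$ be the smallest eigenvalue of $K=\rho L+\sigma SS^\top$.

Since the limit is not known in advance, we replace the usual distance to a saddle point by the energy

$$V=\frac\rho2\|x\|_L^2+\frac\sigma2\|w\|^2+\sum_i\frac{\|r_i\|^2}{2h_i}.$$

It plays the role of the monotone residual of synchronous ADMM [15], but it can be controlled for an arbitrary active set.

**Lemma 2.** *For every active set and every choice of gradient and Newton steps,*

$$V^t-V^{t+1}\ge\sum_{i\in\mathcal A^t}\left[\frac{\|q_i^t+J_i^ts_i^t\|^2}{2h_i}+\Big(\nu_0+\frac\rho4|\mathcal N_i\setminus\mathcal A^t|\Big)\|s_i^t\|^2\right].$$

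*Proof:* See Appendix.

Each idle neighbor thus adds damping, just as strong convexity does.

**Theorem 1.** *The iterates converge almost surely, and $\mathbb E\|v^t-v^\infty\|^2\le C(1-\eta)^t$ for some $C<\infty$ and $\eta>0$. All $x_i^t$ and $\theta^t$ have a common limit $x^\infty\in\mathbb R^d$, and*

$$\lambda^\infty\in\partial g(x^\infty),\qquad\phi_i^\infty=-\nabla f_i(x^\infty)-\delta_{il}\lambda^\infty.\tag{7}$$

*For i.i.d. schedules one can take $\eta=p_{\min}/\chi$, where*

$$\chi=1+\frac{\bar h}{2\nu}+\frac{2\bar h+M_f^2/\nu}{2\kappa}.$$

*Proof:* See Appendix.

To locate $x^\infty$, define

$$Z^t=\sum_i\frac{\omega_ix_i^t-\phi_i^t}{p_i}.$$

Then $Z^0=0$, while (7) and Lemma 1 give

$$Z^\infty=\sum_i\frac{\nabla f_i(x^\infty)}{p_i}+\frac{\lambda^\infty}{p_l}+\tau x^\infty\ \in\ \partial\Psi(x^\infty).\tag{8}$$

The next identity takes the place of the lost invariant. It uses the Poisson equation in the manner of stochastic approximation [16].

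**Lemma 3.** *Let $\varphi(a)=a$ or $\varphi(a)=\|a\|^2$, and put $z_i^t=\varphi(x_i^t)$. The functions $\Theta_j=\xi_j\big(\rho(LR)_j-\omega_j/p_j\big)$ satisfy $\mathbb E_\pi\Theta_j=0$, and*

$$\rho\,\mathbb E\sum_{t,i}\zeta_i(Y^t)(Lz^{t+1})_i=\tau\,\mathbb E\varphi(x^\infty)+\mathbb E\sum_{t,j}\Theta_j(Y^t)\big[\varphi(x_j^t+s_j^t)-\varphi(x_j^t)\big].$$

*The last term is zero for i.i.d. and round-robin schedules.*

*Proof:* See Appendix.

**Theorem 2.** *The subgradient (8) has the following properties.*

1. *For a round-robin schedule, $Z^\infty=0$, and hence $x^\infty=\hat x$.*
2. *For an i.i.d. schedule, $Z^t$ is a martingale and $\mathbb EZ^\infty=0$. If the $f_i$ are quadratic and $g=0$, then $\mathbb Ex^\infty=\hat x$.*
3. *For every schedule, $\|\mathbb EZ^\infty\|=O(\epsilon^{-1/2})$ as $\epsilon\to\infty$ with all other data fixed. For a periodic schedule, $\|x^\infty-\hat x\|=O(\epsilon^{-1/2})$.*

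*Proof:* See Appendix.

**Corollary 1.** *Let $f_i(a)=\frac12(a-1)^2$ for all $i$, and let $g=0$. On every network, for all $\rho,\sigma>0$ and $\epsilon>1/2$, every i.i.d. or round-robin schedule gives*

$$\mathbb Ex^\infty=\Big(1+\frac{\tau}{\sum_ip_i^{-1}}\Big)^{-1}.$$

*This equals the solution of (1) if and only if the schedule is synchronous.*

*Proof:* See Appendix.

**Remark 2.** The proof of Corollary 1 in [1] lets an active agent update the multipliers of all its edges. This changes the aggregated dual variable at both ends of each edge, whereas Algorithm 1 changes $\phi$ only at the active end. The edge and node descriptions therefore cease to agree.

We next show that the random limit is close to $\hat x$ in large networks, also for nonquadratic and nonsmooth problems. Let $\beta=p_{\max}/p_{\min}$ and $G^2=\frac1m\sum_i\|\nabla f_i(0)\|^2$.

**Theorem 3.** *For each of the three standard schemes,*

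$$\mathbb E\|x^\infty-\hat x\|^2\le\frac{27\beta^3\bar h^2}{\nu^4}\cdot\frac{G^2}m.\tag{9}$$

*For the single-agent scheme with $g=0$, every instance also satisfies*

$$\operatorname{Var}x^\infty\ge\frac{(\rho d_{\min})^4}{9\beta^2\bar h^6}\cdot\frac{G^2}m.\tag{10}$$

*Proof:* See Appendix.

The graph enters these bounds only through local quantities. For example, they are the same for all connected regular graphs of a given size and degree when the rates are equal, however poorly the graph mixes. In the setting of (10), the limit is truly random unless the initial point already minimizes every $f_i$.

**Corollary 2.** *Suppose that $m_f>0$ and $\tau_i\le m_f$ for all $i$, and choose $\epsilon$ so that Assumption 3 holds for the data (6). Then Theorems 1–3 apply to the compensated method, with the constants of those data and with $\hat x$ equal to the solution of (1). In particular, the compensated method is exact under round-robin schedules.*

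*Proof:* See Appendix.

**Remark 3.** Since $\tau$ is proportional to $\rho$, the condition $\tau_i\le m_f$ can be met with a fixed $\rho$ that does not depend on the desired accuracy. Compensation does not remove the fluctuation (10). Exact convergence under single-agent random activation calls for a different protocol, such as that of [6]. For general Markov schedules, Theorem 2 controls only a first moment in the limit of small steps, and we claim no analogue of (9). Transmission delays are not modeled.

## V. EXAMPLES

*Two agents.* Take $f_1(a)=f_2(a)=\frac12(a-3)^2$, $g=0$, $l=1$, and $\rho=\sigma=\epsilon=1$. Let the agents alternate, with agent 1 going first and taking gradient steps, and agent 2 taking Newton steps. The first round gives $x=(\frac34,\frac{15}{16})$ and $\phi=(\frac34,\frac3{16})$. Adding the two dual updates shows that $\phi_1+\phi_2=x_2$ after every round. In the limit $\phi_i=3-x^\infty$, so $x^\infty=2$. This agrees with Theorem 2, although both local minimizers equal $3$.

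*Equal rates.* If $p_i=p$ for all $i$, then $\hat x$ minimizes

$$\sum_if_i+g+c\,\frac{\rho n}2\|\cdot\|^2,\qquad c=\frac{p\tau}{\rho n}.$$

Lemma 1 and (5) give the following values.

| Schedule | $c$ |
|---|---|
| Synchronous | $0$ |
| Round robin, one agent at a time | $1$ |
| One uniformly random agent | $2$ |
| Uniformly random set of $k$ agents | $2(m-k)/(m-1)$ |
| Independent activation with probability $p$ | $2(1-p)$ |
| Independent on/off chains with lag-one correlation $a\in[0,1)$ | $2(1-p)/(1-a)$ |

The last row is meant in the sense of part 3 of Theorem 2. It shows that bursty activity can make the penalty arbitrarily large.

*LASSO.* The experiments in [1] concern a LASSO problem with a uniformly sampled fraction of active agents. With $k<m$ agents active, Assumption 3 holds for every $\epsilon\ge M_f/2$, even if the local data matrices are rank deficient. The limit then lies within the mean square distance (9) of the minimizer of

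$$\sum_i\frac12\|A_i\tilde x-b_i\|^2+\gamma\|\tilde x\|_1+\frac{\mu_zn(m-k)}{2(m-1)}\|\tilde x\|^2,$$

which is an elastic net.

## APPENDIX

***Proof of Lemma 1:*** By $L\mathbf 1=0$, the Poisson equation, and stationarity,

$$\sum_j\frac{\omega_j}{p_j}=\rho\,\mathbb E_\pi[\zeta^\top LR]=\rho\,\mathbb E_\pi\big[(R(Y^0)-R(Y^1))^\top LR(Y^0)\big]=\tau .$$

Since $\mathbb E[R(Y^0)-R(Y^1)\mid Y^0]=\zeta(Y^0)-\mathbf 1$, Jensen's inequality gives the lower bound, with equality when the transitions are deterministic. For i.i.d. schedules, substitute $R=\zeta$ and use $\mathbb E[\xi_j(\zeta_j-\zeta_i)]=1-\mathbb P(j\in\mathcal A\mid i\in\mathcal A)$.

If $\tau=0$, the lower bound and connectivity make every $\zeta(y)$ a multiple of $\mathbf 1$, so the schedule is synchronous. Conversely, a synchronous schedule has $L\zeta=0$, so $\tau=0$. ∎

***Proof of Lemma 2:*** We drop the index $t$ and write $+$ for $t+1$. If $i$ is idle, then $\Delta x_i=0$ and $r_i$ does not change. If $i$ is active, then $\Delta x_i=s_i$, and we put

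$$u_i=\nabla f_i(x_i^+)-\nabla f_i(x_i),\qquad e_i=u_i-J_is_i.$$

From (2) and the dual updates,

$$r_i=-h_is_i-(q_i+J_is_i),\qquad r_i^+=r_i+u_i+q_i^+=-h_is_i+e_i+\Delta q_i.\tag{11}$$

Expanding both squares gives

$$\frac{\|r_i^+\|^2-\|r_i\|^2}{2h_i}=-\langle s_i,u_i+q_i^+\rangle+\frac{\|e_i+\Delta q_i\|^2-\|q_i+J_is_i\|^2}{2h_i}.\tag{12}$$

Let $U=\frac\rho2\|x\|_L^2+\frac\sigma2\|w\|^2$ and $N=\rho\|\Delta x\|_L^2+\sigma\|\Delta w\|^2$. If $l$ is idle, then $\Delta\theta=0$. If $l$ is active, then $\sigma\langle w^+,\Delta\theta\rangle=\langle\Delta\lambda,\Delta\theta\rangle\ge0$ by monotonicity of $\partial g$. In both cases,

$$\Delta U=\rho\langle Lx^+,\Delta x\rangle+\sigma\langle w^+,\Delta w\rangle-\frac N2\le\langle q^+,\Delta x\rangle-\frac N2.\tag{13}$$

Next, write

$$e_i+\Delta q_i=e_i+\sum_{j\in\mathcal N_i}\rho(\Delta x_i-\Delta x_j)+\delta_{il}\sigma\Delta w.$$

Give these terms the weights $\epsilon$, $2\rho$ for each neighbor, and $\delta_{il}\sigma$. The weights sum to $h_i$, so the Cauchy–Schwarz inequality yields

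$$\frac{\|e_i+\Delta q_i\|^2}{h_i}\le\frac{\|e_i\|^2}\epsilon+\frac\rho2\sum_{j\in\mathcal N_i}\|\Delta x_i-\Delta x_j\|^2+\delta_{il}\sigma\|\Delta w\|^2.$$

In the sum over active $i$, an edge is counted twice if both endpoints are active, and once if only one is. Hence

$$\sum_{i\in\mathcal A}\frac{\|e_i+\Delta q_i\|^2}{2h_i}\le\frac N2+\sum_{i\in\mathcal A}\Big[\frac{\|e_i\|^2}{2\epsilon}-\frac\rho4|\mathcal N_i\setminus\mathcal A|\,\|s_i\|^2\Big].\tag{14}$$

Sum (12) over active $i$, add (13), and use (14). The terms in $q^+$ and $N$ cancel, and it remains to check that

$$\langle s_i,u_i\rangle-\frac{\|e_i\|^2}{2\epsilon}\ge\nu_0\|s_i\|^2.$$

For a gradient step, $e_i=u_i$ and $\|u_i\|^2\le M_f\langle s_i,u_i\rangle$. Since $\epsilon\ge M_f/2$, the left side is at least $(1-\frac{M_f}{2\epsilon})m_f\|s_i\|^2$. For a Newton step, $\|e_i\|\le\Gamma\|s_i\|$, so it is at least $(m_f-\frac{\Gamma^2}{2\epsilon})\|s_i\|^2$. ∎

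***Proof of Theorem 1:*** For every agent, active or not, define

$$D_i=\frac{\|q_i+J_is_i\|^2}{2h_i}+\nu\|s_i\|^2.$$

The first identity in (11) holds for every agent, by (2). The Cauchy–Schwarz inequality gives

$$\|q_i\|^2\le\Big(2h_i+\frac{M_f^2}\nu\Big)D_i,\qquad\|r_i\|^2\le\Big(2h_i+\frac{h_i^2}\nu\Big)D_i.\tag{15}$$

Also, $q=K(x-\mathbf 1\otimes\theta)$ and $U=\frac12\|x-\mathbf 1\otimes\theta\|_K^2$, so

$$2\kappa U\le\|q\|^2\le2\|K\|U.\tag{16}$$

Together these imply $V\le\chi\sum_iD_i$.

*Part (i): i.i.d. schedules.* The set $\mathcal A^t$ is independent of $(q^t,J^t,s^t)$. Lemma 2 therefore gives

$$V^t-\mathbb E^tV^{t+1}\ge\sum_ip_iD_i^t\ge\frac{p_{\min}}\chi V^t.\tag{17}$$

*Part (ii): other schedules.* Here Lemma 2 gives $V^t-V^{t+1}\ge\sum_{i\in\mathcal A^t}D_i^t$ on every path. By irreducibility, there is $B$ such that, from any state, all agents are active within $B$ steps with probability at least $1/2$.

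On this event for the window $[t,t+B)$, let $t_i$ be the first activation of $i$ in the window. Then $r_i^{t_i}=r_i^t$. Since $w$ is unchanged up to time $t_l$, we also have

$$q_i^{t_i}-q_i^t=\rho\sum_{t\le k<t_i}(L\Delta x^k)_i.$$

Using $\|L\|\le2d_{\max}$, we obtain

$$\sum_i\|q_i^{t_i}-q_i^t\|^2\le\frac{4\rho^2d_{\max}^2B}{\nu}\,(V^t-V^{t+B}).$$

Apply (15) at the times $t_i$ and (16) at time $t$. This gives

$$V^t\le\chi'(V^t-V^{t+B}),\qquad\chi'=2\chi+\frac{4\rho^2d_{\max}^2B}{\kappa\nu}.$$

Since $V$ never increases, $\mathbb E^tV^{t+B}\le(1-\frac1{2\chi'})V^t$. We take $\eta=1/(2B\chi')$ in this case.

*Part (iii): convergence.* In both cases,

$$\mathbb EV^t\le2V^0(1-\eta)^t.\tag{18}$$

The norms of $q,r,s,w$, and $Lx$ are bounded by constant multiples of $\sqrt V$. Hence $\|\Delta v^t\|^2\le C(V^t+V^{t+1})$, and the increments are geometrically summable in $L^2$. This proves almost sure convergence and the mean square rate. In the limit $V=0$, which gives consensus and $r=0$. Finally, $\lambda^\infty\in\partial g(x^\infty)$ because the graph of $\partial g$ is closed. ∎

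***Proof of Lemma 3:*** The definition of $\omega_j$ gives $\mathbb E_\pi\Theta_j=0$. All series below converge absolutely in $L^1$, by Theorem 1 and (18).

Since $\sum_i(Lz^{t+1})_i=0$, we may replace $\zeta_i(Y^t)$ by $\zeta_i(Y^t)-1=(R_i-PR_i)(Y^t)$. Write $R^t=R(Y^t)$. Since $z^{t+1}$ is determined by $Y^0,\dots,Y^t$, this factor may in turn be replaced by $R_i^t-R_i^{t+1}$ under the expectation. Summation by parts, $z^0=0$, and the symmetry of $L$ give

$$\sum_{t<T}\sum_i(R_i^t-R_i^{t+1})(Lz^{t+1})_i=\sum_{t<T}\sum_j(LR^t)_j\Delta z_j^t-\sum_iR_i^T(Lz^T)_i.$$

The boundary term tends to zero in $L^1$, because $x^T$ tends to consensus in $L^2$. Moreover,

$$\rho(LR^t)_j\Delta z_j^t=\frac{\omega_j}{p_j}\Delta z_j^t+\Theta_j(Y^t)\big[\varphi(x_j^t+s_j^t)-\varphi(x_j^t)\big].$$

The first terms on the right sum to $\tau\varphi(x^\infty)$, which proves the identity.

For an i.i.d. schedule, $\Theta_j(Y^t)$ has mean zero and is independent of the bracket. For a round-robin schedule, $\Theta_j$ has mean zero and is supported on a single state, so it vanishes. ∎

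***Proof of Theorem 2:*** For $\varphi(a)=a$, the left side in Lemma 3 is $\mathbb E\sum_i\phi_i^\infty/p_i$. Therefore

$$\mathbb EZ^\infty=-\mathbb E\sum_{t,j}\Theta_j(Y^t)s_j^t.\tag{19}$$

*Part 1.* The right side is zero and the iterates are deterministic. Thus $0\in\partial\Psi(x^\infty)$.

*Part 2.* Again the right side is zero. The martingale property follows from

$$\mathbb E^t\sum_i\frac{\Delta\phi_i^t}{p_i}=\rho\sum_i(Lx^t)_i+\rho\sum_j\mathbb E[\xi_j(L\zeta)_j]\,s_j^t=\sum_j\omega_js_j^t=\mathbb E^t\sum_j\frac{\omega_j\Delta x_j^t}{p_j}.$$

For quadratic $f_i$ and $g=0$, the map $\nabla\Psi$ is affine, so $\nabla\Psi(\mathbb Ex^\infty)=0$.

*Part 3.* Here $c$ and $C$ denote positive constants independent of large $\epsilon$. As $\epsilon\to\infty$, the number $\nu$ is bounded below, $\chi$ and $\chi'$ are $O(\epsilon)$, and $V^0=O(1/\epsilon)$. We also have $\|r\|^2\le2\bar hV$ and $\|s\|\le(\|r\|+\|q\|)/\epsilon$. By (16) and (18),

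$$\mathbb E\|q^t\|\le C\epsilon^{-1/2}e^{-ct/\epsilon},\qquad\mathbb E\|s^t\|\le C\epsilon^{-1}e^{-ct/\epsilon}.$$

From (11), $\|\Delta r^t\|\le M_f\|s^t\|+\|q^{t+1}\|$. Taking increments in $h_is_i=-r_i-q_i-J_is_i$ then gives

$$\epsilon\|\Delta s^t\|\le2\big(\|q^t\|+\|q^{t+1}\|\big)+2M_f\big(\|s^t\|+\|s^{t+1}\|\big).$$

Consequently, $\sum_t\mathbb E\|\Delta s^t\|=O(\epsilon^{-1/2})$.

Since $\mathbb E_\pi\Theta_j=0$, there is a function $Q_j$, independent of $\epsilon$, with $Q_j-PQ_j=\Theta_j$. A second summation by parts gives

$$\mathbb E\sum_t\Theta_j(Y^t)s_j^t=\mathbb E\Big[Q_j(Y^0)s_j^0+\sum_tQ_j(Y^{t+1})\Delta s_j^t\Big]=O(\epsilon^{-1/2}).$$

Now use (19). For a periodic schedule, $Z^\infty$ is deterministic. The bound on $\|x^\infty-\hat x\|$ then follows from the strong convexity of $\Psi$, which does not depend on $\epsilon$. ∎

***Proof of Corollary 1:*** Here $m_f=M_f=1$ and $\Gamma=0$, so $\nu\ge1-\frac1{2\epsilon}>0$. The displayed value is the minimizer of (3). Apply Theorem 2 and Lemma 1. ∎

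***Proof of Theorem 3:*** *Part (i): a variance inequality.* Each standard scheme satisfies

$$\operatorname{Var}\Phi(\mathcal A)\le\mathbb E\sum_{i\in\mathcal A}\|\Phi(\mathcal A)-\Phi(\mathcal A\setminus\{i\})\|^2\tag{20}$$

for every $\Phi:2^{[m]}\to\mathbb R^d$. For a single agent, the right side is $\mathbb E\|\Phi(\mathcal A)-\Phi(\emptyset)\|^2$, and the claim is immediate. For independent activation, it follows from the Efron–Stein inequality.

For uniform sets of size $k<m$, we use the following fact [17]. The chain that exchanges a uniform member of the set with a uniform nonmember has spectral gap $m/(k(m-k))$. Delete a uniform member of $\mathcal A$ to obtain $\mathcal T$, and add a uniform nonmember of $\mathcal T$ to obtain $\mathcal A'$. This performs an exchange with probability $(m-k)/(m-k+1)$ and otherwise does nothing, so its gap is $m/(k(m-k+1))\ge1/k$. Given $\mathcal T$, the sets $\mathcal A$ and $\mathcal A'$ are i.i.d. Hence

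$$\operatorname{Var}\Phi(\mathcal A)\le\frac k2\,\mathbb E\|\Phi(\mathcal A)-\Phi(\mathcal A')\|^2=k\,\mathbb E\operatorname{Var}(\Phi(\mathcal A)\mid\mathcal T)\le k\,\mathbb E\|\Phi(\mathcal A)-\Phi(\mathcal T)\|^2,$$

which is (20). The case $k=m$ is trivial.

*Part (ii): total dissipation.* Put $a_i=\|q_i+J_is_i\|+\bar h\|s_i\|$. This dominates each of $\|q_i\|$, $\|r_i\|$, and $\bar h\|s_i\|$. Since $\nu\le m_f+\rho d_{\min}/4$, we have $\nu\le\bar h$ and $\nu\le2h_i$. It follows that $a_i^2\le3\bar h^2D_i/\nu$ and $V^0\le mG^2/\nu$. Summing (17) gives

$$\Sigma:=\mathbb E\sum_t\sum_{i\in\mathcal A^t}(a_i^t)^2\le\frac{3\bar h^2mG^2}{\nu^2}.\tag{21}$$

*Part (iii): the regularizer.* We claim that

$$W:=\mathbb E\sum_t\|\Delta\lambda^t\|^2\le\beta\Sigma.\tag{22}$$

We use an elementary inequality. If $\psi$ is convex, $c^t\in\partial\psi(b^t)$, and $b^0=0$, then

$$\sum_{t<T}\langle\Delta c^t,b^{t+1}\rangle=\langle c^T,b^T\rangle-\sum_{t<T}\langle c^t,\Delta b^t\rangle\ge\langle c^T,b^T\rangle-\psi(b^T)+\psi(0)\ge0.\tag{23}$$

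By the definition of $r$,

$$\Delta r_i^t=\big[\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t)\big]+\Delta\phi_i^t+\delta_{il}\Delta\lambda^t.$$

Take the inner product with $x_i^{t+1}/p_i$, sum over $i$ and $t$, and take expectations. All series converge absolutely in $L^1$ by Theorem 1. We bound the four terms in turn.

- Since $x^0=0$ and $r^\infty=0$, the left side equals $-\mathbb E\sum_{t,i}\langle r_i^t,\Delta x_i^t\rangle/p_i$. This is at most $\Sigma/(p_{\min}\bar h)$.
- The gradient term is nonnegative by (23).
- With $z_i=\|x_i\|^2$, we have $\langle(Lx)_i,x_i\rangle\ge\frac12(Lz)_i$. By Lemma 3, the $\phi$ term is therefore at least $\frac\tau2\mathbb E\|x^\infty\|^2\ge0$.
- We have $\langle\Delta\lambda^t,x_l^{t+1}\rangle=\langle\Delta\lambda^t,\theta^{t+1}\rangle+\|\Delta\lambda^t\|^2/\sigma$. By (23), the $\lambda$ term is at least $W/(\sigma p_l)$.

Thus $W/(\sigma p_l)\le\Sigma/(p_{\min}\bar h)$. Since $\sigma\le\bar h$, (22) follows.

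*Part (iv): the upper bound.* Given the past, $-\Delta Z^t=\Phi(\mathcal A^t)$, where

$$\Phi(\mathcal A)=\sum_{i\in\mathcal A}\frac1{p_i}\Big[\rho(Lx)_i+(\rho d_i-\omega_i)s_i-\rho\sum_{j\in\mathcal N_i\cap\mathcal A}s_j\Big]$$

and all iterates are taken at time $t$. This has conditional mean zero by Theorem 2. For $i\in\mathcal A$, the coefficient of $s_i$ in $\Phi(\mathcal A)-\Phi(\mathcal A\setminus\{i\})$ is

$$\frac{\rho d_i-\omega_i}{p_i}-\rho\sum_{j\in\mathcal N_i\cap\mathcal A}\frac1{p_j}.$$

By (4), this is a difference of two numbers in $[0,\rho d_i/p_{\min}]$. Hence

$$p_{\min}\|\Phi(\mathcal A)-\Phi(\mathcal A\setminus\{i\})\|\le\|q_i\|+\delta_{il}\sigma\|w\|+\rho\sum_{j\in\mathcal N_i}\big(\|\Delta x_i\|+\|\Delta x_j\|\big).$$

Square each of the three terms on the right, sum over $t$ and $i\in\mathcal A^t$, and take expectations.

- The first term gives at most $\Sigma$.
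- The second gives at most $W$, because $\sigma w^t$ is the increment of $\lambda$ at the previous activation of $l$, or zero if there was none.
- The third gives at most $\Sigma$, because the signless Laplacian has norm at most $2d_{\max}$, and $2\rho d_{\max}\le\bar h$.

Orthogonality of martingale increments, (20), and Minkowski's inequality now give

$$\mathbb E\|Z^\infty\|^2\le\frac{(2\sqrt\Sigma+\sqrt W)^2}{p_{\min}^2}\le\frac{9\beta\Sigma}{p_{\min}^2}.$$

By (4), $\omega_j\ge0$ and $\sum_j\omega_j\ge\rho m\iota$. The strong convexity modulus of $\Psi$ is therefore at least $\sum_i(m_f+\omega_i)/p_i\ge m\nu/p_{\max}$. From (8),

$$\|x^\infty-\hat x\|\le\frac{p_{\max}}{m\nu}\|Z^\infty\|.$$

Combining the last two displays with (21) proves (9).

*Part (v): the lower bound.* If $g=0$, then $\lambda^t=w^t=0$ and $q=\rho Lx$. For the single-agent scheme, $\omega_i=\rho d_i$, so $\Delta Z^t=-q_i^t/p_i$ when $i$ is active. Define

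$$\Sigma_q=p_{\max}\sum_t\mathbb E\|q^t\|^2,\qquad\Sigma_x=\sum_t\mathbb E\|\Delta x^t\|^2.$$

Both are finite by (18), and $\mathbb E\|Z^\infty\|^2\ge\Sigma_q/p_{\max}^2$. Since $\Delta q=\rho L\Delta x$,

$$\mathbb E^t\|q^{t+1}\|^2-\|q^t\|^2=2\rho\sum_ip_i\langle(Lq^t)_i,s_i^t\rangle+\rho^2\sum_ip_i(d_i^2+d_i)\|s_i^t\|^2.$$

Take expectations and sum over $t$. The left side sums to zero because $q^0=q^\infty=0$. The Cauchy–Schwarz inequality and $\rho\|L\|\le\bar h$ then give

$$(\rho d_{\min})^2\Sigma_x\le2\bar h\sqrt{\Sigma_q\Sigma_x}.$$

At the first activation of agent $i$, we have $\nabla f_i(0)=r_i=-(J_i+h_iI)\Delta x_i-q_i$. By Minkowski's inequality,

$$\sqrt m\,G\le\bar h\sqrt{\Sigma_x}+\sqrt{\Sigma_q}\le\frac{3\bar h^2}{(\rho d_{\min})^2}\sqrt{\Sigma_q}.$$

Finally, $\nabla\Psi$ is Lipschitz with constant $m\bar h/p_{\min}$, and $Z^\infty=\nabla\Psi(x^\infty)$ has mean zero. Therefore

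$$\Big(\frac{m\bar h}{p_{\min}}\Big)^2\operatorname{Var}x^\infty\ \ge\ \mathbb E\|Z^\infty\|^2\ \ge\ \frac{(\rho d_{\min})^4\,mG^2}{9\bar h^4p_{\max}^2},$$

which is (10). ∎

***Proof of Corollary 2:*** Since $\tau_i\le m_f$, each $\tilde f_i$ is convex, so the data (6) satisfy Assumptions 1 and 2. The coefficient $\tau$ does not depend on the objectives. The effective objective of the compensated method is therefore

$$\sum_i\Big(f_i-\frac{\tau_i}2\|\cdot\|^2\Big)+g+\frac\tau2\|\cdot\|^2=\sum_if_i+g.\qquad∎$$
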